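# Tight Bounds on Conditional Independence Tests for Every Set of Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions determine how much of a causal graph can be identified, but little is known about how they change the number of conditional independence (CI) tests needed to find it. Shiragur, Zhang and Uhler (2024) showed that $O(n^5)+|\mathcal I|\cdot O(n^3)$ tests suffice to learn a causally consistent partition graph (CCPG) from a set $\mathcal I$ of interventions on $n$ variables. This representation is the causal graph itself whenever that graph is identifiable. We determine the optimal number of tests for every $\mathcal I$. Place two variables in the same *cell* if they belong to the same interventions. Learning a CCPG then takes $\Theta(n\sum_A|A|^3)$ tests, where $A$ ranges over the cells. The upper bound is deterministic and holds for all graphs. The lower bound holds for randomized algorithms, even on identifiable graphs. We also show that certifying a CCPG takes $\Theta(n\sum_A|A|^2)$ tests, and that learning the finest identifiable one takes $\Theta(n\sum_A|A|2^{|A|})$ tests.

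## 1 Introduction

Causal relations among measured variables are commonly modeled by a directed acyclic graph (DAG), which one hopes to reconstruct from data. Observational data determine the DAG up to Markov equivalence (Verma & Pearl, 1990), and interventions shrink the equivalence class (Hauser & Bühlmann, 2012).

Constraint-based methods such as PC (Spirtes et al., 2000) extract this information through CI tests, and they may need exponentially many. Shiragur, Zhang and Uhler (2024) avoided this cost by learning a coarser object. Their $\mathcal I$-CCPG is an ordered partition of the vertices in which each part with several vertices contains an edge that the interventions $\mathcal I$ cannot orient. They learn it with $O(n^5)+|\mathcal I|\cdot O(n^3)$ tests, so every identifiable DAG can be recovered with polynomially many tests.

That bound comes with no lower bound. It also grows as interventions are added, although more data can only help. This raises the following question:

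> *Given a set of interventions, how many CI tests does it take to learn a CCPG, or an identifiable causal graph?*

We answer it for every intervention set, up to an absolute constant factor. The answer, $n\sum_A|A|^3$, depends only on the sizes of the cells into which the interventions divide the vertices. It ranges from $n^4$, with no interventions, down to $n^2$, when every pair of vertices is separated. Between these extremes, an intervention that halves every cell divides the expression by four.

We then examine two other ways in which the result might be improved. An algorithm that is told the answer, and only has to confirm it, needs $\Theta(n\sum_A|A|^2)$ tests. An algorithm that must find the finest identifiable partition needs a number of tests exponential in the size of the largest cell.

### 1.1 Related Works

For observational data, Franquesa Monés et al. (2026) extended the method of Shiragur et al. (2024) to learn the essential graph with $n^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. Their lower bound of $2^s-s-1$ is vacuous for identifiable DAGs, which have $s=1$. Like the bounds of Mokhtarian et al. (2021) and Zhang et al. (2024), it hides one missing edge in a clique. We use the same device. For our main lower bound we hide many edges at once, so that no undirected clique remains, and apply a standard count of decision-tree leaves.

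Work on interventions has mostly counted experiments (Eberhardt et al., 2005; Hyttinen et al., 2013; Choo et al., 2022). Test counts are known for special designs. With single-target interventions, Hou et al. (2026) use at most $\frac52n^2$ tests, allowing latent variables and selection, and prove a deterministic lower bound of $\binom n2$. Kocaoglu et al. (2017) recover all ancestral relations from marginal tests, provided that for every ordered pair some intervention contains the first vertex and not the second. Our algorithm starts from their tests, but assumes nothing about the design.

Our splitting routine adapts the proxy rules of Shiragur et al. (2024). Our certificates use the minimal independence and dependence arguments found in Claassen & Heskes (2011).

### 1.2 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 reduces the problem to single cells. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 lists open questions. Proofs of the lemmas are in the appendices.

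## 2 Preliminaries

### 2.1 Graph Definitions

Throughout, $\mathcal G$ is a DAG on a set $V$ of $n$ vertices. We write $\mathrm{Pa}(v)$ and $\mathrm{Anc}(v)$ for the parents and ancestors of $v$, put $\mathrm{Anc}[v]=\mathrm{Anc}(v)\cup\{v\}$, and extend these to sets by taking unions. A *source* of $T\subseteq V$ is a vertex of $T$ with no ancestor in $T$. A *v-structure* is a vertex together with two nonadjacent parents. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$.

A set $S$ is a *prefix set* if $\mathrm{Anc}[S]=S$. A *window* is a pair $(S,T)$ of disjoint sets, with $T\neq\varnothing$, such that $S$ and $S\cup T$ are prefix sets. A directed path that starts outside $S$ and ends in $T$ then lies in $T$. A *split* of the window is a partition $(T_1,T_2)$ of $T$ into nonempty sets with no edge from $T_2$ to $T_1$. It yields the windows $(S,T_1)$ and $(S\cup T_1,T_2)$.

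### 2.2 D-Separation and Conditional Independence

The *moral graph* $M(W)$ has vertex set $\mathrm{Anc}[W]$. It joins two vertices if they are adjacent in $\mathcal G$ or have a common child in $\mathrm{Anc}[W]$. For disjoint sets, $X$ and $Y$ are d-separated by $Z$ exactly when $Z$ separates them in $M(X\cup Y\cup Z)$ (Lauritzen et al., 1990). We then write $X\perp Y\mid Z$. By convention, tested vertices are dropped from the conditioning set.

The ends of a directed path that avoids $Z$ are dependent given $Z$. We also need the following standard facts.

**Lemma 2.1.** *Let $S$ be a prefix set.*

(a) *If $Y\cap S=\varnothing$ and $\mathrm{Pa}(Y)\setminus Y\subseteq Z\subseteq S$, then $Y\perp x\mid Z$ for every $x\in S\setminus Z$.*

(b) *For $u\in S$ and $w\notin S$, we have $u\not\perp w\mid S$ if and only if some directed path from $u$ to $w$ meets $S$ only in $u$. Distinct sources of $V\setminus S$ are independent given $S$.*

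(c) *For any set $Z$ and $x\notin Z$, let $R$ consist of $x$ and all other $y\notin Z$ with $y\not\perp x\mid Z$. Every child of a vertex of $R$ lies in $R\cup Z$.*

### 2.3 Interventions

A hard intervention on $I\subseteq V$ deletes all edges entering vertices of $I$, giving the DAG $\mathcal G^I$. Fix a known set $\mathcal I$ of interventions, possibly empty. The *signature* of $v$ is $\sigma(v)=\{I\in\mathcal I:v\in I\}$. A *cell* is a maximal set of vertices with the same signature. Sums over $A$ always range over the cells.

**Setup.** We use the model of Shiragur et al. (2024): causal sufficiency, faithfulness in every environment, and exact test outcomes. A *test* names disjoint sets $X,Y,Z$ and an environment $I\in\mathcal I\cup\{\varnothing\}$. It reports whether $X\perp Y\mid Z$ in $\mathcal G^I$. Algorithms see only these reports. Tests are observational ($I=\varnothing$) unless stated otherwise. Our upper bounds use only tests with $|X|=|Y|=1$, and our lower bounds allow arbitrary sets.

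### 2.4 Equivalence and Verifying Intervention Sets

Two DAGs are *$\mathcal I$-equivalent* if they answer every test alike.

**Proposition 2.2** (Hauser & Bühlmann, 2012). *Two DAGs are $\mathcal I$-equivalent if and only if they have the same skeleton, the same v-structures, and the same orientation on every edge joining different cells.*

An edge is *reversible* if it has the opposite orientation in some $\mathcal I$-equivalent DAG. The set $\mathcal I$ is *verifying* for $\mathcal G$ if no edge is reversible. This holds exactly when no covered edge has both ends in one cell (Choo et al., 2022, Theorem 9).

## 3 Main Results

**Definition 3.1** ($\mathcal I$-CCPG; Shiragur et al., 2024). An *$\mathcal I$-CCPG* of $\mathcal G$ is a partition $V_1,\dots,V_k$ of $V$, with a DAG $\mathcal D$ on $\{1,\dots,k\}$ whose edges go from smaller to larger indices, satisfying two conditions.

- **Within parts.** Each $V_i$ has exactly one source. If $|V_i|>1$, then $V_i$ contains an edge that is covered in $\mathcal G$ and has both ends in one cell.
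- **Between parts.** Let $i\neq j$. If $i\to j$ is not in $\mathcal D$, then $\mathcal G$ has no edge from $V_i$ to $V_j$. If it is, then $V_i$ contains a parent of the source of $V_j$.

If $\mathcal I$ is verifying, all parts are single vertices and $\mathcal D$ is $\mathcal G$. In the theorems below, $\mathcal I$ is arbitrary, $n$ exceeds an absolute constant, and all hidden constants are absolute.

**Theorem 3.2** (Learning an $\mathcal I$-CCPG).

(a) *A deterministic polynomial-time algorithm outputs an $\mathcal I$-CCPG of any DAG using at most $6n\sum_A|A|^3$ tests.*

(b) *Suppose a randomized algorithm recovers each DAG without covered edges with probability at least $2/3$. Then on some such DAG it makes $\Omega(n\sum_A|A|^3)$ tests in expectation.*

Every $\mathcal I$ is verifying for the DAGs in (b). The theorem therefore also settles the cost of recovering $\mathcal G$ from a verifying intervention set.

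**Corollary 3.3.** *For both tasks, the optimal worst-case number of tests is as follows.*

| Intervention set | Tests |
|---|---|
| None | $\Theta(n^4)$ |
| Single-vertex interventions on $t$ vertices | $\Theta(n^2+n(n-t)^3)$ |
| The best fixed set of $t$ interventions | $\Theta(n^2+n^4/4^t)$ |
| Any set separating all pairs of vertices | $\Theta(n^2)$ |

For the third row, $t$ interventions create at most $2^t$ cells, and nearly equal cells minimize the sum. The last row includes the designs with $\lceil\log_2n\rceil$ interventions, for which Shiragur et al. (2024) obtain $O(n^5)$.

The ends of a reversible edge must share a part in any $\mathcal I$-CCPG that is valid for the whole equivalence class. We call an $\mathcal I$-CCPG *finest* if its parts are the connected components of the graph of reversible edges. A *certificate* for an $\mathcal I$-CCPG of $\mathcal G$ is a set of tests such that it is also an $\mathcal I$-CCPG of every DAG that answers those tests as $\mathcal G$ does.

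**Theorem 3.4** (Certifying an $\mathcal I$-CCPG).

(a) *Every DAG has a finest $\mathcal I$-CCPG with a certificate of at most $7n\sum_A|A|^2$ tests.*

(b) *For some DAG, every certificate for any of its $\mathcal I$-CCPGs has $\Omega(n\sum_A|A|^2)$ tests.*

The certificate in (a) proves that the representation is valid, not that it is finest. Finding a finest one costs much more.

**Theorem 3.5** (Learning a finest $\mathcal I$-CCPG). *Learning a finest $\mathcal I$-CCPG takes $\Theta(n\sum_A|A|2^{|A|})$ tests in the worst case. The upper bound is deterministic. The lower bound holds in expectation for algorithms with success probability $2/3$.*

So polynomially many tests suffice for this task exactly when every cell has $O(\log n)$ vertices.

### 3.1 Reduction to Cells

All three upper bounds rest on the following statement, which contains every use we make of interventional data.

**Theorem 3.6.** *A deterministic polynomial-time algorithm with at most $2n\sum_A|A|^2$ tests partitions $V$ into sets $T_1,\dots,T_m$ such that each $T_i$ lies in one cell and each $(T_1\cup\dots\cup T_{i-1},T_i)$ is a window.*

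The difficulty appears on a path $s\to x\to w$ with $s,w\in I$ and $x\notin I$. The intervention shows that $s$ precedes $x$, but it makes $w$ look like a source. Shiragur et al. (2024, Definition 6.3) exclude all descendants of the remaining vertices of $I$. As defined there, that set includes descendants inside $I$, which tests need not determine: consider a single edge with both ends in $I$. We therefore do not use that step. We use interventional tests to choose conditioning sets, and observational tests given those sets to expose vertices such as $w$.

## 4 Prefix Vertex Sets within a Cell

We show how to extend a prefix set by vertices from a single cell. Omitted proofs are in Appendix B.

### 4.1 Algorithm for Learning

For each ordered pair $(x,w)$ with $\sigma(x)\not\subseteq\sigma(w)$, fix an intervention $I(x,w)\in\sigma(x)\setminus\sigma(w)$. Test $x$ against $w$ in that environment with an empty conditioning set, and write $x\rightsquigarrow w$ if they are dependent. These fewer than $n^2$ tests are performed once.

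Given a prefix set $S$ and $w\notin S$, let
$$\hat\sigma(w)=\bigcup_{x\in\mathrm{Anc}[w]\setminus S}\sigma(x).$$

**Algorithm 1: Extending a Prefix Set**

*Input:* a prefix set $S\neq V$ and the relation $\rightsquigarrow$.

1. Compute $\hat\sigma(w)$ for all $w\notin S$. Let $\tau$ be a value of smallest cardinality.
2. Put $Q=\{w\notin S:\hat\sigma(w)=\tau\}$, $K=\{w\in Q:\sigma(w)=\tau\}$ and $L=Q\setminus K$.
3. For each $x\in L$, compute the set $B(x)$ of all $v\in K$ having a directed path to $x$ whose other vertices lie in $L$.
4. Visit the vertices $x\in L$ in order of nondecreasing $|B(x)|$. If some vertex of $B(x)$ is already marked, skip $x$. Otherwise mark every $w\in K\setminus B(x)$ with $w\not\perp x\mid S\cup B(x)$.
5. Return the set $T$ of unmarked vertices of $K$.

### 4.2 Correctness and Guarantees

**Lemma 4.1.** *The pair $(S,Q)$ is a window, and the sources of $Q$ lie in $K$. Steps 1–3 can be carried out from $\rightsquigarrow$ in polynomial time, with no further tests.*

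**Lemma 4.2.** *The set $T$ consists exactly of the vertices of $K$ with no ancestor in $L$.*

*Proof of Theorem 3.6.* By the two lemmas, $T$ contains the sources of $Q$ and so is nonempty. It lies in the cell $A$ with signature $\tau$. An ancestor of $T$ outside $S$ lies in $Q\setminus L$ and has no ancestor in $L$, so it belongs to $T$. Hence $(S,T)$ is a window.

Start from $S=\varnothing$ and repeatedly add $T$ to $S$. A call that returns a subset of $A$ makes at most $|K||L|\le n|A|$ tests, and there are at most $|A|$ such calls. The total is at most $n^2+n\sum_A|A|^2\le2n\sum_A|A|^2$. ∎

## 5 Learning and Certifying Causally Consistent Partition Graphs

We now refine the windows from Theorem 3.6. Omitted proofs are in Appendix C.

### 5.1 Learning an $\mathcal I$-CCPG

The next routine stops at the first useful independence it finds and turns it into a split.

**Algorithm 2: Splitting a Window**

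*Input:* a window $(S,T)$.

1. For each $x\in S\cup T$, compute $R(x)=\{w\in T:w=x\text{ or }w\not\perp x\mid S\}$. If some $R(x)$ is neither $\varnothing$ nor $T$, return $(T\setminus R(x),R(x))$.
2. Put $P=\{u\in S:R(u)=T\}$. Search for $u\in P$ and distinct $v,w\in T$ with $u\perp w\mid Z$, where $Z=(S\setminus\{u\})\cup\{v\}$.
3. If such a triple is found, put $R=\{w\}\cup\{y\in T\setminus\{v,w\}:y\not\perp w\mid Z\}$ and return $(T\setminus R,R)$.
4. Otherwise accept, and report $P$.

**Lemma 5.1.** *Algorithm 2 makes at most $2n|T|^2$ tests, and any pair it returns is a split. If it accepts, then $T$ has a single source $s$ and $\mathrm{Pa}(T)\setminus T=\mathrm{Pa}(s)=P$. If it accepts and $|T|>1$, then $T$ contains a covered edge.*

*Proof of Theorem 3.2(a).* Apply Algorithm 2 recursively to the windows of Theorem 3.6 until all are accepted. Let $V_1,\dots,V_k$ be the accepted sets in order, with reported sets $P_1,\dots,P_k$. Put $i\to j$ in $\mathcal D$ when $V_i\cap P_j\neq\varnothing$. Each $V_j$ lies in a cell, so Lemma 5.1 gives both conditions of Definition 3.1.

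An initial set $T_i$ causes fewer than $2|T_i|$ calls, which cost at most $4n|T_i|^3$ tests. The $T_i$ refine the cells, so $\sum_i|T_i|^3\le\sum_A|A|^3$. Adding the cost of Theorem 3.6 gives the bound. ∎

### 5.2 The Finest $\mathcal I$-CCPG

Call a window $(S,T)$ *uniform* if $T$ has one source, $T$ contains no v-structure, and all vertices of $T$ have the same parents in $S$.

**Lemma 5.2.**

(a) *If $(S,T)$ is uniform and $T$ lies in a cell, then $T$ induces a connected graph all of whose edges are reversible.*

(b) *If $(S,T)$ is not uniform, there are a pair $(T_1,T_2)$ and at most $3|T|^2$ tests with the following property. The pair is a split in every DAG that has $(S,T)$ as a window and answers these tests as $\mathcal G$ does.*

*Proof of Theorem 3.4(a).* Start from the windows of Theorem 3.6 and apply Lemma 5.2(b) until all windows are uniform. Then run Algorithm 2 on each final window. The certificate consists of all tests used in these three stages. Its size is at most
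$$2n\sum_A|A|^2+3\sum_A|A|^3+2n\sum_A|A|^2\le7n\sum_A|A|^2.$$

Let $\mathcal H$ answer these tests as $\mathcal G$ does. The algorithm of Theorem 3.6 runs identically on $\mathcal H$, so the initial windows are windows of $\mathcal H$. By induction, so are the final ones. In particular this holds for every $\mathcal I$-equivalent DAG, so no edge between different final sets is reversible. By Lemma 5.2(a), the final sets are the components of the graph of reversible edges.

Algorithm 2 accepts each final window of $\mathcal G$. Otherwise it would return the same split on every $\mathcal I$-equivalent DAG, and a reversible edge would cross that split. It therefore also accepts on $\mathcal H$ and reports the same sets. As in the previous proof, we obtain one representation that is an $\mathcal I$-CCPG of both DAGs. ∎

This proof also shows that the parts of a finest $\mathcal I$-CCPG come from uniform windows.

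*Proof of the upper bound in Theorem 3.5.* For each window $(S,T)$ of Theorem 3.6, test $x\perp w\mid S\cup W$ for all $w\in T$, all other $x\in S\cup T$, and all $W\subseteq T$. This takes at most $n\sum_A|A|2^{|A|}$ further tests.

By Lemma 2.1(a), a nonadjacent pair is separated when $W=\mathrm{Anc}[\{x,w\}]\cap T$. We thus learn the skeleton and a separating set for each nonadjacent pair, and these determine the v-structures (Verma & Pearl, 1990). An edge between different cells joins different windows, so its orientation is known. By Proposition 2.2 we know the $\mathcal I$-equivalence class. Theorem 3.4(a), applied to any member, gives a finest $\mathcal I$-CCPG valid for all members. ∎

## 6 Lower Bounds

Our lower bounds use a family of DAGs in which a test can do little more than check two guesses. Omitted proofs are in Appendix D.

### 6.1 The Hard Instances

Partition $V$ into a set $U$, with $|U|\ge2$, and *blocks*, each contained in a cell. A *member* of the family is built as follows.

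1. Order each block, and join each of its vertices to all later ones.
2. Add an edge from every vertex of $U$ to every block vertex.
3. For each block, delete a possibly empty matching of edges from $U$ to that block, sparing its first vertex.

The *key* of a deleted edge $u\to y$ is the triple $(u,y,W)$, where $W$ is the set of predecessors of $y$ in its block. A *key query* asks whether a given triple is a key. It belongs to the block of $y$.

**Lemma 6.1.** *Given $U$ and the blocks, a deterministic procedure answers any test on an unknown member by making key queries, at most two of which are answered "no".*

In particular, all members without keys answer alike. On such a member the procedure queries at most two triples, which we call the *guesses* of the test. Any member that answers the test differently has one of these guesses as a key.

A block of size $2h+1$ is *alternating* if its deleted edges enter exactly the positions $2,4,\dots,2h$. No edge into a vertex of an alternating block is covered, for the following reasons.

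- For an edge from $U$, the tail has no parent and the head has a second parent.
- For an edge between nonconsecutive positions, a vertex in between is a parent of the head only.
- For an edge between consecutive positions, exactly one end has all of $U$ as parents.

Small cells are handled by a separate bound.

**Lemma 6.2.** *For every $\mathcal I$, Theorems 3.2(b) and 3.4(b) hold with $\Omega(n^2)$ in place of the stated bounds.*

Cells with at most five vertices contribute $O(n^2)$ to the bounds in those two theorems, so it suffices to treat the other cells. In Sections 6.2 and 6.3 we choose, in each cell $A$ with $|A|\ge6$, one block $C$ of size $2h_C+1$, where $h_C=\lfloor|A|/6\rfloor\ge|A|/11$. All remaining vertices form $U$, so $|U|\ge n/2$.

### 6.2 Learning an $\mathcal I$-CCPG

*Proof of Theorem 3.2(b).* Make each block alternating, choosing its order and its deleted edges uniformly and independently of the other blocks. The resulting DAG has no covered edge. A block with $h=h_C$ has
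$$N=(2h+1)!\,\prod_{i=0}^{h-1}(|U|-i)\ \ge\ \Big(\frac{2h}{e}\Big)^{2h}\Big(\frac n4\Big)^h=\Big(\frac{h^2n}{e^2}\Big)^h$$
configurations, and different configurations give different DAGs.

Simulate the algorithm using Lemma 6.1, answering repeated key queries from memory. Let $q$ be the number of tests, and let $q_C$ be the number of distinct key queries belonging to $C$. Block $C$ has only $h_C$ keys, so
$$\sum_Cq_C\le2q+\sum_Ch_C.\tag{1}$$

Fix a block $C$, write $h=h_C$, and put $t=\lfloor h^3n/61\rfloor$. For $n\ge61$ we have $t\ge h$. Condition on the algorithm's coins and on the other blocks. The run is then determined by the answers to the key queries belonging to $C$, at most $h$ of which are "yes".

If $q_C\le t$, pad this answer sequence with "no" to length $t$. The padded sequence determines the output, and each output is correct for at most one configuration of $C$. The number of padded sequences is at most
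$$\sum_{i=0}^h\binom ti\le\Big(\frac{et}h\Big)^h\le\Big(\frac{e^3}{61}\Big)^hN\le\frac N3.$$
Hence the probability that the output is correct and $q_C\le t$ is at most $1/3$. The output is correct with probability at least $2/3$, so $\Pr[q_C>t]\ge1/3$ and $\mathbb E[q_C]\ge h_C^3n/183$.

This holds for all blocks under the same distribution. For $n\ge366$, taking expectations in (1) gives
$$\mathbb E[q]\ge\frac n{732}\sum_Ch_C^3.$$
Some DAG in the support attains this expectation. Together with Lemma 6.2, this proves the claim. ∎

### 6.3 Certifying an $\mathcal I$-CCPG

*Proof of Theorem 3.4(b).* Let $\mathcal G_0$ be a member without keys, and consider an $\mathcal I$-CCPG of $\mathcal G_0$ that has a certificate.

We first show that every block is a part. The representation is valid for all members without keys, and these order each block arbitrarily. So each block lies within one part. If that part contained some $u\in U$, then $u$ would be its only source. Another vertex of $U$ would lie in a different part and send an edge into it, although $u$ has no parent. This violates Definition 3.1. The part cannot contain two blocks either, since it would then have two sources.

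Fix a block $C$ of size $m$. Obtain $\mathcal H$ from $\mathcal G_0$ by giving $C$ a uniformly random alternating configuration. Then $C$ contains no covered edge of $\mathcal H$, so the certificate must distinguish $\mathcal H$ from $\mathcal G_0$. With probability one, some guess of the certificate is therefore a key of $\mathcal H$.

A triple $(u,y,W)$ belonging to $C$ can be a key only if $1\le|W|\le m-2$. Its probability of being one is at most
$$\frac1{|U|}\cdot\frac1{m\binom{m-1}{|W|}}\le\frac1{|U|\,m(m-1)}.$$
So at least $|U|m(m-1)$ guesses belong to $C$. Each test has at most two guesses, and the certificate thus has at least $\frac n4\sum_C|C|(|C|-1)$ tests. Lemma 6.2 completes the proof. ∎

### 6.4 Learning a Finest $\mathcal I$-CCPG

*Proof of the lower bound in Theorem 3.5.* Suppose a DAG $\mathcal G_0$ has $N$ alternatives whose finest partitions differ from its own, and each test distinguishes at most two of them from $\mathcal G_0$. Run the algorithm with the same coins on $\mathcal G_0$ and on an alternative. Both outputs are correct with probability at least $1/3$, and in that event the run on $\mathcal G_0$ contains a distinguishing test. So it makes at least $N/6$ tests in expectation.

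Give a cell $A$ the weight $|A|2^{|A|}$. Cells of size one contribute $O(n^2)$ to the bound and are covered by Lemma 6.2.

**All cells have at most $n/2$ vertices.** Put each cell in its own group, and merge the two smallest groups while at least four remain. This leaves at most three groups, each with at most $n/2$ vertices. Take as blocks the cells of size at least two in the group of largest weight. Then $|U|\ge n/2$.

Let $\mathcal G_0$ have no keys. By Theorem 3.4(a) and the argument in Section 6.3, its blocks are parts of its finest partition. For each triple $(u,y,W)$ with $W\neq\varnothing$, take a member having this triple as its only key. In that member the vertices of the block of $y$ have different parents in $U$, so the block is not a part. Each test distinguishes at most two of these alternatives. A block $A$ supplies
$$|U||A|(2^{|A|-1}-1)\ge n|A|2^{|A|}/8$$
of them, which gives the bound.

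**Some cell $A$ has more than $n/2$ vertices.** This cell carries at least half the total weight. Let $\mathcal G_0$ be complete on $A$, with all other vertices isolated. For each pair $\{x,y\}\subseteq A$ and each $W\subsetneq A\setminus\{x,y\}$, order $A$ as $W,x,y$ followed by the rest, and delete $x\to y$ from the complete DAG. This creates a v-structure in $A$, so $A$ is no longer a part.

An intervention either isolates all of $A$ or changes nothing. In the latter case, $x$ and $y$ are the only nonadjacent pair in $A$, and $Z$ separates them only if $Z\cap A=W$. A distinguishing test must therefore have $\{X\cap A,Y\cap A\}=\{\{x\},\{y\}\}$ and $Z\cap A=W$. Each test thus distinguishes at most one of these $\binom{|A|}2(2^{|A|-2}-1)=\Omega(n|A|2^{|A|})$ alternatives. ∎

## 7 Discussion

We determined the number of CI tests needed to learn a CCPG, to certify one, and to learn the finest one, for every set of hard interventions. In all three problems the worst-case cost depends on the interventions only through the sizes of their cells. The earlier $O(n^5)$ term can be lowered to $O(n^4)$ and, in general, no further. The term that grows with $|\mathcal I|$ can be removed.

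Our lower bounds concern algorithms that see only test outcomes, with the graph chosen after the intervention set is fixed. They do not restrict methods that exploit a parametric model. Our upper bounds rely on knowing the targets and on the removal of their incoming edges. We do not know the corresponding formulas for soft interventions with invariance tests, or for unknown targets.

## References

Choo, D., Shiragur, K., and Bhattacharyya, A. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

Claassen, T. and Heskes, T. A logical characterization of constraint-based causal discovery. *UAI*, 2011.

Eberhardt, F., Glymour, C., and Scheines, R. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.

Franquesa Monés, M., Zhang, J., and Uhler, C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

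Hauser, A. and Bühlmann, P. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.

Hou, X., Park, K., and Li, H. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. Experiment selection for causal discovery. *JMLR* 14, 2013.

Kocaoglu, M., Shanmugam, K., and Bareinboim, E. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. Independence properties of directed Markov fields. *Networks* 20, 1990.

Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021. arXiv:2010.04992.

Rose, D. J., Tarjan, R. E., and Lueker, G. S. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing* 5, 1976.

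Shiragur, K., Zhang, J., and Uhler, C. Causal discovery with fewer conditional independence tests. *ICML*, 2024. arXiv:2406.01823.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.

Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.

Zhang, J., Shiragur, K., and Uhler, C. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

## Appendix A: Useful Lemmas

We repeatedly use that $M(W)$ is a subgraph of $M(W')$ whenever $W\subseteq\mathrm{Anc}[W']$.

### A.1 Proof of Lemma 2.1

(a) The set $S\cup Y$ is a prefix set, and every child of $Y$ within it lies in $Y$. So all neighbors of $Y$ in $M(S\cup Y)$ lie in $Y\cup Z$.

(b) A path as described gives dependence. If there is none, then $u$ has no child in $Y=\mathrm{Anc}[w]\setminus S$, and (a) applies with $Z=S\setminus\{u\}$. For distinct sources $s,s'$, apply (a) to the prefix set $S\cup\{s'\}$ with $Y=\{s\}$ and $Z=S$.

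(c) Let $y\in R$ have a child $y'\notin Z\cup\{x\}$. The graph $M(\{x,y'\}\cup Z)$ contains both $M(\{x,y\}\cup Z)$ and the edge between $y$ and $y'$. Hence it connects $x$ to $y'$ outside $Z$. ∎

## Appendix B: Missing Proofs of Section 4

### B.1 Proof of Lemma 4.1

If $w\in Q$ and $x\in\mathrm{Anc}(w)\setminus S$, then $\hat\sigma(x)\subseteq\tau$, and equality holds by the choice of $\tau$. So $(S,Q)$ is a window. A source of $Q$ has no ancestor outside $S$, so its signature is $\tau$. Every vertex of $L$ has a signature strictly contained in $\tau$.

The vertex $x$ has no parent in $\mathcal G^{I(x,w)}$. Therefore, for a tested pair:

$(*)$ $x\rightsquigarrow w$ if and only if $\mathcal G$ has a directed path from $x$ to $w$ with no vertex after $x$ in $I(x,w)$.

**Claim.** *Let $\pi$ be a directed path from $x$ to $w\neq x$ such that $\sigma(x)\not\subseteq\sigma(z)$ for all other vertices $z$ of $\pi$. Then there is a chain $x\rightsquigarrow\cdots\rightsquigarrow w$ through vertices of $\pi$.*

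Let $z$ be the last vertex of $\pi$ with $\sigma(z)\not\subseteq\sigma(w)$. It exists because $x$ qualifies, and $z\neq w$. Every later vertex has its signature inside $\sigma(w)$, so it lies outside $I(z,w)$. By $(*)$, $z\rightsquigarrow w$. If $z\neq x$, apply induction to the subpath from $x$ to $z$. This proves the claim.

**Computing $\hat\sigma$.** Suppose $I\in\hat\sigma(w)\setminus\sigma(w)$. A shortest directed path from $I\setminus S$ to $w$ avoids $S$ and meets $I$ only at its start, so the claim applies to it. Conversely, every chain ending at $w$ starts at an ancestor of $w$. Thus $\hat\sigma(w)$ is the union of $\sigma(w)$ and the signatures of all vertices with a chain to $w$ outside $S$.

**Computing $B$.** We show that $v\in K$ lies in $B(x)$ exactly when there is a chain from $v$ to $x$ whose other vertices lie in $L$. The claim gives the forward direction. For the converse, take a link $y\rightsquigarrow y'$ of such a chain. The path given by $(*)$ lies in $Q$. Since $I(y,y')\in\sigma(y)\subseteq\tau$, this intervention contains $K$. So all vertices of the path after $y$ lie in $L$. Concatenating these paths shows that $v\in B(x)$.

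Both computations are reachability problems for $\rightsquigarrow$. ∎

### B.2 Proof of Lemma 4.2

Let $K_0$ be the set of vertices of $K$ with no ancestor in $L$. Call $x\in L$ *used* if it is not skipped. Let $Y(x)$ consist of $x$ and all vertices with a directed path to $x$ lying entirely in $L$. Then $\mathrm{Pa}(Y(x))\setminus Y(x)\subseteq S\cup B(x)$.

*(i) A used vertex $x$ marks all its descendants in $K$.* Since $S$ is a prefix set and $B(x)\subseteq\mathrm{Anc}(x)$, every directed path from $x$ avoids $S\cup B(x)$.

*(ii) If $x$ is used, no vertex of $Y(x)$ is an ancestor of $B(x)$.* Suppose $y\in Y(x)$ is an ancestor of $b\in B(x)$. Then $B(y)\subseteq B(x)$, and $b\notin B(y)$ by acyclicity. So $y$ was visited before $x$. No vertex of $B(x)$ was marked when $x$ was visited, so $y$ was used. By (i), $y$ marked $b$, a contradiction.

*(iii) No vertex of $K_0$ is marked.* Let $x$ be used and let $w\in K_0\setminus B(x)$. By (ii) and the definition of $K_0$, the prefix set $S\cup\mathrm{Anc}[B(x)\cup\{w\}]$ is disjoint from $Y(x)$. Lemma 2.1(a) gives $x\perp w\mid S\cup B(x)$.

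*(iv) Every $w\in K\setminus K_0$ is marked.* Let $x$ be a source of $\mathrm{Anc}(w)\cap L$. It has no ancestor in $L$, so $B(x)\subseteq K_0$. By (iii), $x$ is used, and by (i) it marks $w$. ∎

## Appendix C: Missing Proofs of Section 5

### C.1 Proof of Lemma 5.1

The first three steps make at most $n|T|$, $n|T|(|T|-1)$ and $|T|$ tests, for a total of at most $2n|T|^2$.

A pair returned in step 1 is a split by Lemma 2.1(c). Suppose step 1 returns nothing. Then $R(x)=T$ for all $x\in T$, so $T$ has a single source $s$ by Lemma 2.1(b). If $u\in S$ has a child in $T$, then $R(u)\neq\varnothing$, so $u\in P$. If $u\in P$, then $u\not\perp s\mid S$, and Lemma 2.1(b) gives $u\to s$. Hence $\mathrm{Pa}(T)\setminus T=\mathrm{Pa}(s)=P$.

In step 3, the set $R$ contains $w$ but not $v$. By Lemma 2.1(c), an edge from $R$ to $T\setminus R$ would have to enter $v$. Let $y\in T$ be a parent of $v$. There is a directed path from $u$ through $s$ to $y$, and it avoids $Z$. Both $u$ and $y$ are ancestors of $v\in Z$, so
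$$M(\{u,w\}\cup Z)=M(\{y,w\}\cup Z).$$
In this graph $Z$ separates $u$ from $w$ but not from $y$. Therefore $y\neq w$ and $y\perp w\mid Z$, which means $y\notin R$. So the returned pair is a split.

Finally, suppose the algorithm accepts and $|T|>1$. Let $s'$ be a source of $T\setminus\{s\}$. It is not a source of $T$, so $s\to s'$, and $\mathrm{Pa}(s')\subseteq P\cup\{s\}$. Each $u\in P$ satisfies $u\not\perp s'\mid S\cup\{s\}$. Lemma 2.1(b), applied to the prefix set $S\cup\{s\}$, gives $u\to s'$. Thus $s\to s'$ is covered. ∎

### C.2 Proof of Lemma 5.2

(a) The graph induced by $T$ is connected because it has one source, and chordal because it has no v-structure. A chordal graph has an acyclic orientation without v-structures in which any prescribed vertex comes first (Rose et al., 1976). Given an edge in $T$, reorient $T$ in this way, starting from the head of that edge.

The whole graph stays acyclic because $(S,T)$ is a window. Its v-structures are unchanged because all vertices of $T$ have the same parents in $S$. No edge between cells is affected. By Proposition 2.2, the edge is reversible.

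(b) Let $\mathcal H$ denote any DAG that has $(S,T)$ as a window and agrees with $\mathcal G$ on the tests listed in the relevant case.

**Case 1: $T$ has two sources $s,s'$.** Use the tests defining $R(s)$ in Algorithm 2. This set contains $s$ but not $s'$. By Lemma 2.1(c), $(T\setminus R(s),R(s))$ is a split in $\mathcal H$.

**Case 2: some $c\in T$ has nonadjacent parents $x,y$ with $y\in T$.** We may assume $y\notin\mathrm{Anc}(x)$, swapping the two if necessary. Put $Z=(S\cup\mathrm{Anc}[\{x,y\}])\setminus\{x,y\}$. Then $x\perp y\mid Z$ by Lemma 2.1(a). Use this test and those defining
$$R=\{w\in T\setminus(Z\cup\{x,y\}):\ w\not\perp x\mid Z\ \text{ and }\ w\not\perp y\mid Z\}.$$
These are at most $2|T|+1$ tests. The set $R$ contains $c$ but not $y$.

In $\mathcal H$, no $w\in R$ is an ancestor of $Z\cup\{x,y\}$. Otherwise $M(\{x,y\}\cup Z)$ would connect $w$ to both $x$ and $y$ outside $Z$. By Lemma 2.1(c), every child of $w$ in $T$ therefore lies in $R$. So $(T\setminus R,R)$ is a split in $\mathcal H$.

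**Case 3: neither case applies.** Since the window is not uniform, some $u\in S$ has a set $J$ of children in $T$ with $\varnothing\neq J\neq T$. If $y\in T$ is a parent of a vertex of $J$, then $y$ is adjacent to $u$, because Case 2 fails. Hence $S\cup J$ is a prefix set of $\mathcal G$.

For $w\in T\setminus J$, put
$$Y=\mathrm{Anc}[w]\setminus(S\cup J),\qquad J_w=\mathrm{Pa}(Y)\cap J,\qquad Z=(S\setminus\{u\})\cup J_w.$$
The following $|J|+1$ statements hold in $\mathcal G$:
$$w\perp u\mid Z,\qquad w\perp j\mid Z\ \ (j\in J\setminus J_w),\qquad w\not\perp u\mid Z\setminus\{j\}\ \ (j\in J_w).$$
The independences follow from Lemma 2.1(a), as $u$ has no child in $Y$. Each dependence follows from a directed path that starts with $u\to j$ and continues to $w$ within $Y$. Use these tests for every $w$, at most $|T|^2$ in total.

We claim that in $\mathcal H$ every vertex of $J_w$ is an ancestor of $w$. Otherwise let $j$ be the last exception in a topological order of $\mathcal H$. It is not an ancestor of $w$, of $S$, or of another vertex of $J_w$. So $M(\{u,w\}\cup(Z\setminus\{j\}))$ is a subgraph of $M(\{u,w\}\cup Z)$ that omits $j$. Then $w\perp u\mid Z$ implies $w\perp u\mid Z\setminus\{j\}$, a contradiction.

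Every directed path from $w$ in $\mathcal H$ thus avoids $J_w$, and it also avoids $S$. It cannot reach any $j\in J\setminus J_w$, since $w\perp j\mid Z$. Hence $(J,T\setminus J)$ is a split in $\mathcal H$. ∎

## Appendix D: Missing Proofs of Section 6

### D.1 Proof of Lemma 6.1

Consider a test of $X\perp Y\mid Z$ in environment $I$. Each block is contained in $I$ or disjoint from it, and no edge enters $U$. So the intervention isolates the vertices of the blocks inside $I$ and changes nothing else. Remove those vertices from the graph and from the test. If $X$ or $Y$ becomes empty, or if $X\cup Y\cup Z\subseteq U$, the answer is "independent".

Otherwise let $M=M(X\cup Y\cup Z)$. For each block meeting $X\cup Y\cup Z$, this graph contains a clique on the initial segment ending at the block's last vertex in $X\cup Y\cup Z$. The set $U$ is also a clique, because the first vertex of such a block is a child of all of $U$. No edge joins different blocks. There are three cases.

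**$U\subseteq Z$.** The answer is "independent" exactly when no block meets both $X$ and $Y$.

**$|U\setminus Z|\ge2$.** Each block vertex has a neighbor in $U\setminus Z$. So $M-Z$ is connected, and the answer is "dependent".

**$U\setminus Z=\{u\}$.** Call $y\in X\cup Y$ *detached* if it lies in a block $C$ such that $C\cap(X\cup Y)=\{y\}$ and $(u,y,Z\cap C)$ is a key. A detached vertex ends its segment, has all its predecessors in $Z$, and is not a child of $u$. It is therefore isolated in $M-Z$.

Conversely, suppose $y\in X\cup Y$ lies in a block $C$ and is not connected to $u$ in $M-Z$. Then $u\to y$ was deleted, so all other vertices of $C$ are children of $u$. The segment has no vertex after $y$, since that vertex would be a common child of $u$ and $y$. Every vertex before $y$ lies in $Z$, since it is a common neighbor. Hence $y$ is detached.

It follows that the answer is "independent" exactly when all of $X$ or all of $Y$ is detached. Checking one vertex takes at most one key query. Check the vertices of $X$ until one fails, and do the same for $Y$. At most two queries are answered "no". ∎

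### D.2 Proof of Lemma 6.2

Divide $V$ into $\lceil n/2\rceil$ top vertices and $\lfloor n/2\rfloor$ bottom vertices. Consider DAGs whose edges all go from top to bottom, with at least two parents for each bottom vertex. They have no covered edges, so an $\mathcal I$-CCPG of such a DAG specifies it completely.

**Learning.** Make two fixed top vertices parents of all bottom vertices. Choose the other $k=\lfloor n/2\rfloor(\lceil n/2\rceil-2)$ edges by independent fair coins. For fixed coins of the algorithm, runs with at most $k-2$ tests produce at most $2^{k-2}$ outputs. The probability of being correct within $k-2$ tests is thus at most $1/4$. The expected number of tests is at least $(\frac23-\frac14)(k-1)=\Omega(n^2)$.

**Certifying.** Let $\mathcal G$ contain every top-to-bottom edge. A certificate must distinguish $\mathcal G$ from each DAG obtained by deleting one edge. Deleting an edge preserves all independences.

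If a test is dependent in $\mathcal G^I$, then some $x\in X$ and $y\in Y$ are adjacent in $\mathcal G^I$, or have a common parent outside $Z$, or have a common child in $Z$. This holds because $\mathcal G^I$ is complete bipartite apart from isolated vertices. Such a witness uses at most two edges, and the test stays dependent when any other edge is deleted. The certificate therefore has at least $\frac12\lfloor n/2\rfloor\lceil n/2\rceil$ tests. ∎
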